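# THE CONTINUOUS p-CENTER PROBLEM ON A TREE IN DETERMINISTIC O(n log log n) TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous $p$-center problem on a tree with $n$ vertices is solved deterministically in $O(n\log\log n)$ time, uniformly in $p$, on a real RAM with the floor function. The best published bound uniform in $p$ is $O(n\log^2 n)$. We also prove an $\Omega(n\log\log n)$ lower bound, for some $p\le n^2$, for deterministic decision trees whose tests and outputs each depend only on the total length and a bounded number of intervertex distances. The new algorithm belongs to this class and is therefore optimal within it.

**Key words.** location, $p$-centers, dispersion, trees, parametric search, decision trees

## 1. Introduction

Let $T$ be a tree with $n$ vertices whose edges are line segments of positive length. Let $L$ be its total length, and let $d(x,y)$ be the distance between two of its points, which may lie inside edges. The *continuous $p$-center problem* asks for points attaining the *$p$-radius*

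$$r_p=\min_{y_1,\dots,y_p\in T}\ \max_{x\in T}\ \min_{1\le j\le p} d(x,y_j).$$

The difficulty lies in finding $r_p$. Once it is known, the covering algorithm of [3] places the centers in $O(n)$ time, with equally spaced centers on an edge described implicitly. As in [13], real arithmetic, comparisons and the floor function take unit time. We apply the floor only to numbers of magnitude $O(p+n)$.

**THEOREM 1.** *For every $p$, the $p$-radius of a tree can be computed deterministically in $O(n\log\log n)$ time.*

Table 1 compares this with earlier bounds.

**TABLE 1.** *Time bounds for the continuous $p$-center problem on a tree.*

| Reference | Bound |
|---|---|
| Chandrasekaran and Daughety [3] | $O(n^2\log p)$ |
| Chandrasekaran and Tamir [4] | $O(n^2\log^2p)$ |
| Frederickson and Johnson [8] | $O(n\min(p,n)\log(2\max(p/n,n/p)))$ |
| Megiddo and Tamir [13] | $O(n\log^3 n)$ |
| Cole [5] | $O(n\log^2 n)$ |
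| Theorem 1 | $O(n\log\log n)$ |

Our second result shows that the factor $\log\log n$ cannot be removed by methods of the same kind. Fix $p$ and the underlying graph of $T$, and regard the edge lengths as the input. Call a deterministic decision tree *$c$-bounded* if every test and every output is a function of $L$ and at most $c$ intervertex distances. The functions are arbitrary, except that a test must have finitely many outcomes. For a suitable constant $c$, our algorithm is such a decision tree.

**THEOREM 2.** *Fix $c$. For every sufficiently large $n$ there are an $n$-vertex tree and a number $p\le n^2$ such that every $c$-bounded decision tree computing $r_p$ has depth $\Omega(n\log\log n)$.*

Theorem 2 does not cover randomized algorithms, or tests that combine an unbounded number of distances.

We now describe the earlier work on which we build. Chandrasekaran and Tamir [4] showed that $r_p$ has the form $d(x,y)/2l$, with $x,y$ vertices and $l$ an integer. Megiddo and Tamir [13] search these candidates by centroid decomposition and the parametric method of [12], and Cole [5] saves a logarithmic factor in their search. Frederickson [7] obtained linear time when the centers or the demand points are confined to vertices. His idea is to preprocess pieces of the tree so that feasibility tests become sublinear. Gawrychowski, Krasnopolsky, Mozes and Weimann [9] used it for discrete dispersion. Wang and Zhang [16] used it to solve the vertex-weighted problem in $O(n\log n)$ time, and they cite $O(n\log^2 n)$ for the continuous problem. Our first phase follows this idea, with the fragments of [9].

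A fast test is not enough in the continuous case. The algorithms of [5], [13] sort lists of length $\Theta(n)$, however cheap the test is. Our second phase avoids this by simulating the sequential test itself. It runs ahead with a cheap substitute for the oracle and checks the result afterwards, and every failed check halves an integer potential. Running ahead of the oracle also occurs in the bifurcation method [1], [10], which explores both outcomes of a comparison. Here the potential selects one outcome, which keeps the overhead polylogarithmic.

The lower bound uses the Ramsey argument of Moran, Snir and Manber [14] and a tree adversary in the style of [2]. Its source is the phenomenon behind deferred data structuring [11]: locating $q$ queries among $m$ unsorted items costs about $m\log q$ comparisons.

## 2. The continuous problem

### 2.1. An overview

Shier [15] proved that $2r_p$ is the largest possible minimum distance among $p+1$ points of $T$. Call a set *$\mu$-separated* if its points are pairwise at distance at least $1/\mu$. Then $\mu^*=1/(2r_p)$ is the least $\mu$ that admits a $\mu$-separated set of $p+1$ points. We shall compute $\mu^*$.

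An *oracle* declares numbers *low* or *high*, every low number being smaller than every high one. The *true oracle* declares $\mu$ high when $\mu\ge\mu^*$. To *narrow* an open interval $I=(a,b)$ is to replace it by a nonempty subinterval $(a',b')$ such that $a'=a$ or $a'$ is low, and $b'=b$ or $b'$ is high. Narrowing with the true oracle preserves the relation $a<\mu^*\le b$.

A comparison of two affine functions of $\mu$ is *settled* on $I$ if their difference has constant sign there. Otherwise one oracle call, at the zero of the difference, settles it. Given $q$ comparisons, we may repeatedly call the oracle at the median of the zeros remaining in $I$. After $j$ calls and $O(q)$ other work, at most $q/2^j$ comparisons are unsettled [12]. Parallel merge sort [6] sorts $q$ items in $O(\log q)$ rounds of $O(q)$ operations. Hence $q$ affine functions can be put in an order valid throughout a narrowed interval with $O(\log^2q)$ calls and $O(q\log q)$ other work.

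We first write the feasibility test as a recurrence. Phase 1 compresses the recurrence to $O(n/\log^7n)$ gates in $O(n\log\log n)$ time. Phase 2 finds $\mu^*$ with $O(\log^7 n)$ work per gate.

### 2.2. The test

Root $T$ and add edges of length zero so that every internal node has two children. For the rest of §2, $n$ denotes the number of nodes of this tree. Let $\ell_v$ be the length of the edge above $v$, with $\ell_v=0$ at the root. Writing $\{y\}$ for the fractional part, define

$$y\oplus z=\lfloor y+z\rfloor+\begin{cases}\max(\{y\},\{z\})&\text{if }\{y\}+\{z\}<1,\\ \min(\{y\},\{z\})&\text{otherwise.}\end{cases}$$

The *value* of a leaf $v$ is $Y_v(\mu)=\ell_v\mu$. The value of a node $v$ with children $u,w$ is

$$Y_v(\mu)=\bigl(Y_u(\mu)\oplus Y_w(\mu)\bigr)+\ell_v\mu .$$

This is a form of the usual greedy algorithm for dispersion (cf. [3], [9]).

**ASSERTION 1.** *A largest $\mu$-separated set has $\lfloor Y_{\rm root}(\mu)\rfloor+1$ points. Thus $\mu\ge\mu^*$ if and only if $Y_{\rm root}(\mu)\ge p$.*

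*Proof.* Scale the lengths so that $\mu=1$. For a tree with root $o$ and a nonempty separated set $S$, put $\operatorname{val}(S)=|S|-1+\min(1,d(o,S))$. Let $Y$ be the maximum of $\operatorname{val}$. If $d(o,S)\ge1$, then $o$ can be added to $S$. So a largest separated set has $\lfloor Y\rfloor+1$ points, and $\{Y\}$ is the greatest distance from $o$ to a separated set of that size. We show that $Y$ obeys the recurrence. A single point has $Y=0$.

Attach an edge of length $\ell$ above $o$. Starting from the highest point of an optimal set, add points upward at unit spacing. This gives value $Y+\ell$. Conversely, suppose a separated set consists of a set $S'$ in the old tree and $i\ge1$ points above $o$. Its highest point is at least $i-\min(1,d(o,S'))$ above $o$. Its value is therefore at most $\operatorname{val}(S')+\ell$, or at most $\ell$ if $S'$ is empty. The case $i=0$ is immediate.

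Now identify the roots of two trees with values $y,z$, where $\{y\}\ge\{z\}$. If $\{y\}+\{z\}\ge1$, the union of the two optimal sets is separated and optimal. Otherwise no separated set has $\lfloor y\rfloor+\lfloor z\rfloor+2$ points. A set with one point fewer has maximum size in one of the two trees, so it comes within $\{y\}$ of the root. This bound is attained by taking the union and deleting the highest point of the second set, because the other points of that set are at distance at least $1-\{z\}>\{y\}$ from the root. In both cases the value is $y\oplus z$. ∎

Two other forms of $\oplus$ follow directly from the definition. First,

$$y\oplus z=\begin{cases}\max(y+\lfloor z\rfloor,\ z+\lfloor y\rfloor)&\text{if }\lfloor y+z\rfloor=\lfloor y\rfloor+\lfloor z\rfloor,\\ 1+\min(y+\lfloor z\rfloor,\ z+\lfloor y\rfloor)&\text{otherwise.}\end{cases}\tag{1}$$

Second, if $z=\beta+\gamma$ with $\beta$ an integer and $-\frac12\le\gamma<\frac12$, then

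$$y\oplus z=\beta+\begin{cases}i+\gamma&\text{if }-|\gamma|\le y-i<|\gamma|\text{ for an integer }i,\\ y&\text{otherwise.}\end{cases}\tag{2}$$

By (1), $Y_v(\mu)$ is always an integer plus $\mu$ times the distance from some leaf below $v$ to the top of the edge above $v$. By (2) and symmetry, $\oplus$ is nondecreasing in both arguments, so every $Y_v$ is nondecreasing.

Also $|y\oplus z-y-z|\le\frac12$. Hence $Y_v(\mu)$ is within $n/2$ of $\mu$ times the total length of the edges that contribute to it. We may therefore start, much as in [13], from

$$I=(a,b)=\bigl(\max(0,p-n)/L,\ (p+n)/L\bigr).$$

Then $a<\mu^*\le b$ and $L|I|\le2n$, and every $Y_v$ varies by $O(n)$ on $I$.

### 2.3. Phase 1

A *chain* is a sequence of internal nodes $v_1,\dots,v_s$, each a child of the next. Its *input* $y$ is the value of a designated child of $v_1$. Let $z_i$ be the value of the remaining child of $v_i$, and suppose that each $z_i$ is a known affine function on $I$. Put

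$$\beta_i=\lfloor z_i+\tfrac12\rfloor,\qquad \gamma_i=z_i-\beta_i,\qquad D_i=\ell_{v_1}+\dots+\ell_{v_i},$$

$$J_i=-D_{i-1}\mu-\gamma_i,\qquad K_i=-D_{i-1}\mu+\gamma_i .$$

The integer translates of $J_i$ are called *jump points*, and those of $K_i$ *target points*. Let $f_i$ send the interval between $J_i$ and $K_i$, closed on the left and open on the right, to $K_i$. Let it act likewise on every integer translate of this interval, and fix all other numbers. By (2),

$$Y_{v_s}=F(y)+D_s\mu+\sum_i\beta_i,\qquad F=f_s\circ\dots\circ f_1.\tag{3}$$

The chain is *settled* on $I$ if the following do not change on $I$: the $\beta_i$, the floors of the $J_i$ and $K_i$, and the order, including ties, of the fractional parts of the $J_i$ and $K_i$. In that case the order of all jump and target points on the line is fixed. Moreover, *every jump point is a nonincreasing function of $\mu$*, because $z_i$ is nondecreasing.

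A *window* is an interval $[J,J')$ between consecutive distinct jump points. We number the windows consecutively from left to right.

**ASSERTION 2.** *On each window of a settled chain, $F(y)=\min(\max(y,P),Q)$, where $P\le Q$ are jump or target points whose choice does not depend on $\mu\in I$. Given the sorted order, a table of these points for the windows of one period can be built in $O(s\log(s+1))$ time.*

*Proof.* Call a function of the stated form a clamp. We show by backward induction that $F_i=f_s\circ\dots\circ f_i$ is a clamp on every window $W$. The identity $F_{s+1}$ is one, with $P,Q$ the ends of $W$.

No jump point is interior to $W$. So on $W$ the map $f_i$ is the identity, or $\max(\cdot,K)$, or $\min(\cdot,K)$, for a target point $K$. If $K\in W$, then $f_i$ maps $W$ into itself, and $F_i=F_{i+1}\circ f_i$ is a composition of clamps. If $K\notin W$, then on $W$ the map $f_i$ is either the identity or the constant $K$. In the latter case $F_i$ is the constant $F_{i+1}(K)$, which is a jump or target point. These cases depend only on the order of the points.

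To build the table, store one period of $F_i$ in a balanced search tree, as a list of intervals on which it is constant or the identity. To pass from $F_{i+1}$ to $F_i$, look up $F_{i+1}(K_i)$ and overwrite one arc of the period. This creates $O(1)$ intervals, so it takes $O(\log(s+1))$ amortized time. Finally, for the window $[J,J')$ take $P=F(J)$ and $Q=F(J'-)$. ∎

A *program* on $I$ is a tree of *gates*. It is obtained by contracting pieces of $T$, and each gate computes on $I$ the value of the top node of its piece. There are three kinds of gates:

- A *source* has no input and is a known affine function.
- A *merge gate* is an original internal node, with two inputs.
- A *table gate* has one input and computes (3) for a settled chain.

If all chains have at most $m$ nodes, each gate can be evaluated in $O(\log m)$ time, using a floor and a binary search among the jump points.

**ASSERTION 3.** *Let $2\le m\le n$. With $O(\log^3m)$ calls to the true oracle and $O(n\log m)$ other work, we can narrow $I$ and construct a program on $I$ with $O(n/m)$ gates and chains of at most $m$ nodes.*

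*Proof.* A binary tree can be partitioned in linear time into $O(n/m)$ connected fragments of at most $m$ nodes, such that each fragment is a single node or has at most one *hole* [9, Lemma 2]. A hole is a node outside the fragment whose parent is inside. Single nodes are kept as gates. We try to turn every other fragment into a source, or into a table gate if it has a hole. We may also *abandon* a fragment, in which case its nodes are kept as gates.

The *height* of a fragment is the greatest distance from one of its nodes to the top of the edge above it. The heights sum to at most $L$. Abandon the fragments of height greater than $m^2/|I|$. There are at most $2n/m^2$ of them.

The *spine* of a fragment with a hole is the chain from the parent of the hole to the top node. The rest of any fragment consists of complete subtrees. Split these into heavy paths, in which each node is joined to a child with the most descendants. A heavy path is a chain whose input is the value of a leaf. The paths can be arranged in $O(\log m)$ stages, with the spine last, so that the $z_i$ of each path are the values of the tops of paths in earlier stages.

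Consider a path with $s$ nodes whose $z_i$ are already known affine functions. The slopes of $z_i,J_i,K_i$ are at most twice the height in absolute value, so each of these functions varies by $O(m^2)$ on $I$. Fix the $\beta_i$, and then the floors of the $J_i$ and $K_i$, by simultaneous binary searches. Then sort the fractional parts. This settles the chain in $O(\log m)$ rounds of comparisons and $O(s\log m)$ work. For a heavy path, also fix the floor of the input and include its fractional part in the sort. Assertion 2 then gives the value of the top as an affine function. For the spine, Assertion 2 gives the table.

Run all paths of a stage, in all fragments, simultaneously. There are $O(\log^2m)$ rounds, each with $O(n)$ comparisons, and $O(n\log m)$ comparisons in all. In each round make $3\lceil\log_2 m\rceil$ median calls. This leaves $O(n/m^3)$ comparisons unsettled, and we abandon the fragments they belong to. Altogether $O(n/m^2)$ fragments are abandoned, and they contribute $O(n/m)$ gates. ∎

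**COROLLARY.** *In $O(n\log\log n)$ time we can narrow $I$ and construct a program with $O(n/\log^7n)$ gates, each evaluated in $O(\log\log n)$ time.*

*Proof.* Apply Assertion 3 with $m_1=\lceil\log\log n\rceil^3$, answering calls by the linear-time recurrence. This costs $O(n\log^3m_1)=O(n\log\log n)$. The resulting program answers a call in $O(n\log m_1/m_1)$ time. Use it as the oracle in a second application to the original tree, with $m=\lceil\log n\rceil^7$. The $O((\log\log n)^3)$ calls now cost $O(n\log m_1)$ in total. ∎

### 2.4. Phase 2

Fix the program of the Corollary, with $m=\lceil\log n\rceil^7$, and list its gates in postorder. A *block* is a run of consecutive gates. It is *ready* if all inputs that come from outside it are known affine functions on $I$. To *resolve* a block is to narrow $I$ so that the values of all its gates are known affine functions.

Give each gate an integer *label*. A source has label $0$. A merge gate with inputs $y,z$ has label $\lfloor y\rfloor+\lfloor z\rfloor+\lfloor y+z\rfloor$. The label of a table gate is the number of the window containing its input.

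Inputs are nondecreasing in $\mu$, and jump points are nonincreasing. Hence *every label is nondecreasing in $\mu$*. Each label varies by $O(nm)$ on $I$.

**ASSERTION 4.** *A ready block of $s$ gates whose labels are constant on $I$ can be resolved, against any oracle, with $O(\log^2n)$ calls and $O(s\log n)$ other work.*

*Proof.* The three floors in a merge label are nondecreasing, so each of them is constant. By (1), (3) and Assertion 2, the block is then a forest of fixed formulas of total size $O(s)$. Their leaves are known affine functions. Their operations are maximum, minimum, and addition of a known affine function.

Shift every subformula by the sum of the terms added above it. The shifted formulas use only maxima and minima of $O(s)$ affine functions. Sort these functions as in §2.1. Each maximum or minimum then selects a fixed argument throughout $I$. Subtracting the shifts gives the values of the gates. ∎

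The next assertion is the main step. Put $\kappa=\lceil\log n\rceil^2$.

**ASSERTION 5.** *A ready block of $s$ gates can be resolved, against any oracle, with $O(\kappa)$ calls and $O(s\log^7n)$ other work.*

*Proof.* We use recursion on $h$, for blocks of at most $\kappa^h$ gates. Let $W_h$ bound the work apart from calls to the given oracle.

A single ready gate has affine inputs. Binary search among the integers or the windows makes its label constant with $O(\log n)$ calls. Then $O(1)$ comparisons resolve it. Thus $W_0=O(\log n)$.

For $h\ge1$, split the block into at most $\kappa$ consecutive subblocks of at most $\kappa^{h-1}$ gates each. Let $\Phi(\mu)$ be the sum of the labels in the whole block. This function is nondecreasing and integer valued. Since the block is ready, $\Phi$ can be evaluated in $O(\kappa^h\log m)$ time *without the oracle*. Its one-sided limits can be evaluated at the same cost, by carrying a formal infinitesimal.

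Repeat the following steps while an unresolved subblock remains. The current interval is $I=(a,b)$.

1. Compute $\Delta=\Phi(b-)-\Phi(a+)$. If $\Delta=0$, all labels in the block are constant. Apply Assertion 4 and stop.
2. Define a *substitute oracle*, which declares $\mu$ high if $\Phi(\mu)>\Phi(a+)+\Delta/2$. The first unresolved subblock is ready. Resolve it recursively against the substitute oracle, working on a copy of $I$. Let $(a',b')$ be the resulting interval.
3. Ask the given oracle about $a'$ if $a'\ne a$, and about $b'$ if $b'\ne b$.
   - If $a'$ is declared high, set $I=(a,a')$ and discard the result of step 2.
   - If $b'$ is declared low, set $I=(b',b)$ and discard the result of step 2.
   - Otherwise set $I=(a',b')$. The subblock is now resolved.

Every outcome narrows $I$ with respect to the given oracle, and subblocks resolved earlier remain resolved.

In the first outcome of step 3, $a'$ is low for the substitute oracle, so $\Phi\le\Phi(a+)+\Delta/2$ on the new interval. In the second, $b'$ is high for the substitute oracle, so $\Phi>\Phi(a+)+\Delta/2$ on the new interval. Thus each discarded attempt at least halves the integer $\Delta$. Initially $\Delta=O(n^2m)$, so there are at most $\kappa+O(\log n)$ iterations.

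The given oracle is called only in step 3 and in Assertion 4. This makes $O(\kappa)$ calls, with a constant independent of $h$. In particular, each execution of step 2 evaluates $\Phi$ only $O(\kappa)$ times. Therefore

$$W_h\le\bigl(\kappa+O(\log n)\bigr)\bigl(W_{h-1}+O(\kappa^{h+1}\log m)\bigr)+O(\kappa^h\log n),$$

and so

$$\frac{W_h}{\kappa^h}\le\Bigl(1+O\Bigl(\frac1{\log n}\Bigr)\Bigr)\frac{W_{h-1}}{\kappa^{h-1}}+O(\kappa^2\log m).$$

Take the least $h$ with $\kappa^h\ge s$. Then $h=O(\log n/\log\log n)$, so the first factors have a bounded product, and $h\log m=O(\log n)$. We obtain $W_h=O(\kappa^{h+2}\log n)=O(s\log^7n)$. ∎

*Proof of Theorem 1.* The whole program is a ready block. Resolve it against the true oracle, answering each call by evaluating the program. By the Corollary and Assertion 5, this takes $O(n)$ time.

Now $Y_{\rm root}$ is a known affine function on $(a,b)$, and $a<\mu^*\le b$. If this function reaches $p$ inside $(a,b)$, the point where it does so is $\mu^*$. Otherwise $\mu^*=b$. Finally, $r_p=1/(2\mu^*)$. ∎

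## 3. A lower bound for bounded decision trees

We first check that the algorithm of §2 is a bounded decision tree. Every affine function that it compares has a half-integral constant term, and its slope is a signed sum of $O(1)$ intervertex distances. This includes the shifted functions of Assertion 4, since their shifts accumulate along a path. Every value of $\mu$ that it uses is a zero of such a function or an end of the initial interval. Heights are single distances, and each floor has $O(p+n)$ outcomes. Hence its tests and its output have the required form.

We prove Theorem 2 by encoding a walk on a cylinder in the edge lengths. An adversary forces any algorithm to examine a constant fraction of the cylinder, and doing so amounts to a partial sort.

### 3.1. A walk on a cylinder

Let $t$ be the largest prime with $t^{3t}\le n^{1/4}$. Then $\log t=\Theta(\log\log n)$. Throughout, $n$ and hence $t$ are sufficiently large. Put

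$$g=t^3,\qquad N=g^t,\qquad P=N/g+t.$$

There are $N$ *columns* $j=0,\dots,N-1$. Column $j$ consists of the *cells* $(j,x)$, $0\le x<t$. Some cells may be *marked*.

Let $\operatorname{rev}(j)$ be the number obtained by reversing the $t$ base-$g$ digits of $j$. For $0\le k\le N$, column $j$ is *$k$-steep* if $\operatorname{rev}(j)<k$. Exactly $k$ columns are $k$-steep.

The *$k$-walk* starts at height $0$ and passes through the columns in order. When it enters column $j$ at height $z$, it visits the cell $(j,z\bmod t)$. It rises by one if that cell is marked or the column is $k$-steep, and otherwise keeps its height. Let $Z(k)$ be its final height.

Consider the following game. Initially all cells are *open* and unmarked. In each move, an opponent *closes* any cells he likes in at most two columns. A marker then responds with any number of marks. Each mark must be placed on an open cell in a column that has no mark yet.

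**ASSERTION 6.** *The marker has a strategy with the following property. Initially and after every response, as long as at most $tN/200$ cells are closed, there is a $k$ such that $Z(k)<P$ and further legal marks could make $Z(k)\ge P$.*

The proof is in the Appendix.

### 3.2. The tree

Give each column $M=\lfloor n/(4N)\rfloor$ *tokens*. The edge lengths will depend on the following variables:

- a variable $\eta$;
- variables $\rho_0<\rho_0'<\rho_0''<\rho_1<\dots<\rho_{t-1}''$;
- two variables $\xi<\xi'$ for each token.

Their values are distinct members of $\{n^{-1},n^{-2},\dots\}$, and $\eta$ is the smallest. Any two variables other than $\eta$ therefore differ by more than $n\eta$. Write $\rho_t=\rho_0+1$ and $\rho''_{-1}=\eta$.

A token is *idle* if no variable lies between $\xi$ and $\xi'$, and the token does not lie between any $\rho_x$ and $\rho_x''$. It is *active at $x$* if $\rho_{x-1}''<\xi<\rho_x$ and $\rho_x''<\xi'<\rho_{x+1}$. An assignment is *admissible* if every token is idle or active and each column has at most one active token. A token of column $j$ that is active at $x$ marks the cell $(j,x)$.

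For each column $j$ in turn, list the following intervals, called *traps*:

1. $[\xi,\xi')$ for each token of the column;
2. $[\rho_x+(\operatorname{rev}(j)+\frac12)\eta,\ \rho_x'')$ for each $x$, which we call *long* traps;
3. $[\rho_x',\rho_{x+1})$ for each $x$.

Let $[e_i,e_i')$, $i=1,\dots,s$, be the whole list, so that $s=N(M+2t)$. Put $\Lambda=8nN$ and $S=2s+1$.

Lay a path along the real line from a leaf at $-\rho_0$ to the root at $S$. Its interior vertices are at $x_i=2i-(e_i+e_i')/2$. At $x_i$ attach a leaf by an edge of length $h_i$. Here $h_i=(e_i'-e_i)/2+\Lambda$ for a long trap, and $h_i=(e_i'-e_i)/2$ for any other trap.

To keep $L$ constant, attach additional leaves to the root. Let $\bar h_i$ be the multiple of $\frac12$ nearest to $h_i$; it does not depend on the assignment. Use one edge of length $\frac18-(h_i-\bar h_i)$ for each $i$, and one of length $\frac18-\rho_0$. There are now $3s+3\le n$ vertices. Add edges of length $\frac18$ at the root until there are $n$.

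Each intervertex distance depends on at most six variables. Finally, put

$$p=P/t+S+\Lambda Nt\le n^2,\qquad \mu_k=1+k\eta/\Lambda\quad(0\le k\le N).$$

**ASSERTION 7.** *For an admissible assignment, $\mu_k\ge\mu^*$ if and only if $Z(k)\ge P$.*

*Proof.* Evaluate the recurrence at $\mu_k$ along the path. At position $x$, subtract from the current value the quantity $x\mu_k$, and also $\Lambda$ for each long trap already passed. Call the result $u$. Initially $u=\rho_0\mu_k$.

By (2), the leaf at $x_i$ acts on $u$ by collapsing an interval, and its integer translates, to their right ends. This interval is $[e_i-k\eta,\ e_i'+k\eta)$ for a long trap and $[e_i,e_i')$ for any other trap. Each end is subject to an error of at most $(x_i+\frac12)k\eta/\Lambda\le\eta/8$. Below, "near" means within $\eta/8$.

We claim that if the $k$-walk enters a column at height $qt+x$, with $0\le x<t$, then $u$ is near $q+\rho_x$ at the start of that column's traps. This holds for the first column. Follow $u$ through column $j$.

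- Idle tokens never move $u$. If $(j,x)$ is marked, the active token moves $u$ near $q+\xi'$. Otherwise the first group of traps leaves $u$ unchanged.
- No long trap contains a point near $q+\xi'$. If $u$ is still near $q+\rho_x$, it lies in a long trap exactly when $\operatorname{rev}(j)+\frac12-k<0$, that is, when the column is $k$-steep. In that case it moves near $q+\rho_x''+k\eta$.
- If $u$ was moved by either group, the third group takes it near $q+\rho_{x+1}$. Otherwise it remains near $q+\rho_x$.

This proves the claim. The value that arrives at the root along the path is therefore within $\eta/4$ of

$$\lfloor Z(k)/t\rfloor+S+\Lambda Nt+\rho_x$$

for some $x<t$. Its fractional part is less than $\frac14$. The other leaves at the root have values less than $\frac14$, so merging them does not change the floor. Since $t$ divides $P$, Assertion 1 completes the proof. ∎

### 3.3. The adversary

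*Proof of Theorem 2.* Take a $c$-bounded decision tree of depth $D$ for the graph and the number $p$ just constructed. At each leaf append a test that determines, from the output and $\eta$, the set $\{k:\mu_k\ge\mu^*\}$. Since $L$ is constant, every test is a finite-valued function of at most $6c+1$ variables.

There are finitely many tests. By Ramsey's theorem, as in [14], there is an infinite subset of $\{n^{-1},n^{-2},\dots\}$ on which the outcome of each test depends only on the relative order of its variables. Restrict the variables to this subset, and replace each test by $O(c^2)$ comparisons. By Assertion 7, we obtain a comparison tree of depth $D'=O(D+1)$ that determines $\{k:Z(k)\ge P\}$ for every admissible order.

We answer its comparisons as follows. Take an auxiliary binary tree with leaves $0,\dots,t-1$ from left to right, all at depth $\lfloor\log_2t\rfloor$ or $\lceil\log_2t\rceil$. The variables $\rho_x,\rho_x',\rho_x''$ sit at leaf $x$. Each token starts at the root and carries its own sequence of independent random bits. A token that reaches a leaf by following its bits is idle. Within leaf $x$ the order is:

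1. the idle tokens, each with its two variables adjacent;
2. the lower variables of the active tokens;
3. $\rho_x,\rho_x',\rho_x''$;
4. the upper variables of the active tokens.

Within each of these groups, tokens are ordered by name.

Comparisons that involve $\eta$, or the two variables of one token, have known answers. For any other comparison, suppose that one of the two variables is at an internal node equal to or above the node of the other. Move its token down one level according to the token's next bit, and repeat as long as this situation holds. Then answer by the left-to-right order of the two nodes, or by the order within their common leaf. These answers remain true however the tokens are later sent down to leaves, whether as idle or as active tokens.

A move from strictly above separates the two variables with probability $\frac12$, and a move from a common node is followed by a move from strictly above. So each comparison causes at most four moves in expectation, conditionally on the past.

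After each comparison, close every cell $(j,x)$ such that column $j$ has no active token and has no token strictly above leaf $x$. New cells are closed in at most two columns. Let the marker of Assertion 6 respond. To mark a cell $(j,x)$, take a token of column $j$ from strictly above leaf $x$ and put it at that leaf as an active token. Such a token exists because the cell is open and its column has no mark. None of this inspects an unread bit.

As long as at most $tN/200$ cells are closed, Assertion 6 gives two admissible orders that are consistent with all answers and disagree on whether $Z(k)\ge P$. Hence more than $tN/200$ cells are closed within $D'$ comparisons. Stop when this first happens. By Markov's inequality, with probability at least $\frac34$ there have been at most $16D'$ random moves.

Call the leaf to which a token's bits lead its *destination*. Each leaf has probability at least $1/(2t)$ of being the destination, and $M=\Omega(n^{3/4})$. By Chernoff's bound, with probability $1-o(1)$ every leaf is the destination of at least $M/(4t)$ tokens of every column. When $(j,x)$ is closed, all tokens of column $j$ with destination $x$ have reached that leaf by random moves. For an outcome in which both events hold,

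$$16D'\ \ge\ \frac{tN}{200}\cdot\frac{M}{4t}\cdot\lfloor\log_2t\rfloor=\Omega(n\log\log n).\qquad∎$$

## Appendix. The marker's strategy

We prove Assertion 6. Each column acts on heights by a nondecreasing map that commutes with the addition of $t$. Consequently $Z(k)$ is nondecreasing in $k$ and in the set of marks. Also, adding one mark, or changing the steepness of one column, changes $Z(k)$ by at most $t$.

An *$i$-segment* is a run of $g^i$ columns that starts at a multiple of $g^i$. The $g$ different $(t-1)$-segments are called *zones*. A *$k$-line* in a segment is the set of cells visited there by a $k$-walk that enters at an arbitrary height and ignores all marks. Define

$$\varphi_i(k)=\frac1N\sum_{i\text{-segments}}\ \max_{k\text{-lines}}\ \bigl(\text{number of closed cells on the line}\bigr).$$

The marker plays in rounds of *levels* $i=0,3,6,\dots$. At the start of the round of level $i$ he holds a number $k$ such that:

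- $k$ is a multiple of $N/g^{i+1}$, and $0<k\le N/g$;
- $P-t\le Z(k)<P$;
- $\varphi_i(k)\le\frac18$;
- at most $i/3$ zones contain marks.

Initially $k=N/g$ has these properties. The marker does nothing until $\varphi_i(k)\ge\frac14$, at which point the round ends. Thus $\varphi_i(k)\le\frac14+2/N$ throughout the round, and every completed round closes at least $N/8$ new cells. While at most $tN/200$ cells are closed, at most $t/25$ rounds have ended, so $i\le3t/25$.

Put $w=N/g^{i+2}$ and $k_a=k-aw$ for $0\le a<t$. These numbers are positive, because the total decrease of $k$ over all rounds is less than $2tN/g^2$.

*Raising the walk.* We claim that at any time in the round, including its end, and for any $a$, legal marks within one zone can make $Z(k_a)\ge P$.

Call an $i$-segment *spoiled* in any of three cases:

1. It has a $k$-line each of whose cells is closed or lies in a $k$-steep column.
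2. It contains a column that is $k$-steep but not $k_a$-steep.
3. Its zone contains a mark.

There are $g^2w$ segments of this size. The fractions spoiled in the three ways are at most $\varphi_i(k)+k/N$, $t/g^2$ and $t/g$, respectively. Their sum is less than $\frac12$. Hence some zone without marks contains at least $gw/2$ unspoiled $i$-segments.

Go through these segments from left to right. In each of them, the current $k_a$-walk follows a $k$-line, so it visits an open cell in a column that is not steep. Mark that cell. There are no marks to its right in the zone, so the walk now leaves the zone exactly one unit higher. Every $t$ marks therefore raise $Z(k_a)$ by exactly $t$.

Before these marks, $Z(k_a)\ge P-t-t^2w$, because $k$ and $k_a$ differ in fewer than $tw$ steep columns. The available increase is at least $gw/2-t\ge t+t^2w$. This proves the claim. The case $a=0$ is the property required in Assertion 6.

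*Starting the next round.* When the round ends, put $h=\lfloor t/8\rfloor$ and let $0\le a<a'<h$. Both $k_a$ and $k_{a'}$ are multiples of $w$. So the columns that are $k_a$-steep but not $k_{a'}$-steep form exactly $a'-a$ residue classes modulo $g^{i+2}$.

It follows that the difference in height between a $k_a$-line and a $k_{a'}$-line grows by $a'-a$ over every $g^{i+2}$ columns. An $(i+3)$-segment consists of $g$ such periods. Since $t$ is a prime that divides $g$ but not $a'-a$, the two lines share exactly a fraction $1/t$ of their cells in that segment.

In every $(i+3)$-segment, choose for each $a<h$ a $k_a$-line with the most closed cells. Inclusion–exclusion gives

$$\sum_{a<h}N\varphi_{i+3}(k_a)\le\frac{tN}{200}+\binom h2\frac Nt .$$

Hence some $a$ satisfies

$$\varphi_{i+3}(k_a)\le \frac{t}{200h}+\frac{h}{2t}\le\frac18 .$$

For this $a$ we have $Z(k_a)\le Z(k)<P$. The marker places the marks described above one at a time, and stops just before the mark that would make $Z(k_a)\ge P$. Then $P-t\le Z(k_a)<P$. At most one new zone has been used, and $\varphi_{i+3}$ is unaffected by marks. The round of level $i+3$ can therefore begin with $k_a$. ∎
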